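\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{a4}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}

\title{Gaussian autoregression with dependent innovations. An elementary proof of asymptotic normality.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Gobbi and Mulinacci on the $\sqrt T$-asymptotic normality of their infeasible estimator in the dependent innovations gaussian AR(1) process (DIG-AR(1)). The distribution function of the estimator is the probability that a weighted sum of independent chi-square variables is nonpositive. The triangle inequality bounds the weights, and two traces then give the limit. No mixing property, martingale theory or law of large numbers is used.
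\end{abstract}

\noindent Mathematics Subject Classification (2020): 62M10, 62F12

\noindent\textbf{Keywords}: DIG-AR(1) process, gaussian quadratic forms, asymptotic normality.

\section{Introduction}

In this paper we study the autoregression $Y_t=\phi Y_{t-1}+\xi_t$, $|\phi|<1$, when each gaussian innovation $\xi_t$ is linked to the preceding state $Y_{t-1}$ by a gaussian copula with a fixed parameter $\rho$. This non-stationary Markov model is due to Cherubini et al. (2016). Gobbi and Mulinacci (2017a) showed that ordinary least squares (OLS) is inconsistent for $\phi$ when $\rho\neq0$. Their main result, Theorem 4.1, is that an infeasible correction of OLS is $\sqrt T$-asymptotically normal.

Their proof, the only one we know of, treats the denominator and the numerator of the estimation error separately. For the denominator it uses a $\beta$-mixing theorem for copula-based Markov processes (Gobbi and Mulinacci, 2017b, extending Beare, 2010) and a strong law for mixing sequences. For the numerator it uses a strong law and a central limit theorem for martingale differences. One could replace mixing by a covariance computation, or compare the process with a stationary autoregression, but both shortcuts still call for a law of large numbers and a central limit theorem for dependent variables.

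Here numerator and denominator are merged into one quadratic form. The only fact we need about temporal dependence is that a certain triangular matrix has bounded norm, and this follows from the triangle inequality. Apart from basic properties of the normal distribution, the only results quoted are the diagonalization of a symmetric matrix and L\'evy's continuity theorem. Every property of the model that we use is derived from its definition.

The reduction of a ratio of gaussian quadratic forms to a weighted sum of chi-square variables is classical in the theory of serial correlation (see Anderson, 1942, Koopmans, 1942, and, for the AR(1) model, Forchini, 2002). So is the principle that a quadratic form with no dominant eigenvalue is nearly normal (see, for example, de Jong, 1987). The works closest in method concern the gaussian AR(1) process with a constant coefficient and independent innovations: White (1958) obtains limit laws for OLS from the joint generating function of its two quadratic forms, and Bercu (2001) obtains large deviations. Our contribution is to show that this approach covers the DIG-AR(1) process without computing any determinant or eigenvalue.

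We proceed as follows. Section \ref{sec2} rewrites the model in terms of independent shocks, and Section \ref{sec3} proves the matrix bound. Section \ref{sec4} recovers the almost sure limits of the two estimators and proves the theorem. Section \ref{sec5} contains some final comments.

\section{The model}\label{sec2}

We write $N(m,v)$ for the normal law with mean $m$ and \emph{variance} $v$, and $\Phi$ for the distribution function of $N(0,1)$.

\begin{definition}\label{def}
Let $|\phi|<1$, $|\rho|<1$ and $\sigma_\xi>0$. A markovian DIG-AR(1) process is a Markov process $(Y_t)_{t\ge0}$ such that
$$Y_0=0,\qquad Y_t=\phi Y_{t-1}+\xi_t,\qquad \xi_t\sim N(0,\sigma_\xi^2)\qquad(t\geq1),$$
and such that $(\xi_t,Y_{t-1})$ has the gaussian copula with parameter $\rho$ for every $t\geq2$.
\end{definition}

For $t=1$ the copula condition would be empty, since $Y_0$ is constant. Let $V_t$ be the standard deviation of $Y_t$, and set
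$$s=\sigma_\xi\sqrt{1-\rho^2},\qquad
\bar V=\bar V(\rho,\phi)=\frac{\sigma_\xi\left(\rho\phi+\sqrt{\rho^2\phi^2+1-\phi^2}\right)}{1-\phi^2}.$$
The facts in the next proposition are known. The first restates the conditional law of $\xi_t$ given in Gobbi and Mulinacci (2017a), and the limit of $V_t$ is due to Cherubini et al. (2016).

\begin{proposition}\label{model}
There are i.i.d. $N(0,1)$ variables $(\varepsilon_t)_{t\ge1}$ such that
\begin{equation}\label{rec}
Y_1=V_1\varepsilon_1,\qquad
Y_t=(\phi V_{t-1}+\rho\sigma_\xi)\frac{Y_{t-1}}{V_{t-1}}+s\,\varepsilon_t\qquad(t\geq2).
\end{equation}
Moreover $V_1=\sigma_\xi$,
\begin{equation}\label{var}
V_t^2=(\phi V_{t-1}+\rho\sigma_\xi)^2+s^2\qquad(t\geq2),
\end{equation}
and $V_t\to\bar V$.
\end{proposition}

\begin{proof}
Put $\varepsilon_1=\xi_1/\sigma_\xi$, and suppose inductively that $Y_{t-1}\sim N(0,V_{t-1}^2)$ with $V_{t-1}>0$. The pair $(\xi_t,Y_{t-1})$ has normal margins and a gaussian copula, so it is bivariate normal with correlation $\rho$. Hence
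$$\varepsilon_t=\frac1s\left(\xi_t-\rho\sigma_\xi\frac{Y_{t-1}}{V_{t-1}}\right)$$
is $N(0,1)$ and independent of $Y_{t-1}$. This gives (\ref{rec}), (\ref{var}) and $Y_t\sim N(0,V_t^2)$ with $V_t>0$. Since $\varepsilon_t$ is a function of $(Y_{t-1},Y_t)$, the Markov property makes it independent of $(Y_1,\dots,Y_{t-1})$, and therefore of $(\varepsilon_1,\dots,\varepsilon_{t-1})$.

By (\ref{var}), $V_t=g(V_{t-1})$, where $g(v)$ is the length of the plane vector $(\phi v+\rho\sigma_\xi,\,s)$. As $\bar V$ is the positive root of $v^2=\phi^2v^2+2\rho\phi\sigma_\xi v+\sigma_\xi^2$, we have $g(\bar V)=\bar V$. The triangle inequality gives $|V_t-\bar V|\leq|\phi|\,|V_{t-1}-\bar V|$, so $V_t\to\bar V$.
\end{proof}

\section{Matrix form and temporal dependence}\label{sec3}

We denote transposition by a prime, and both the euclidean norm and the operator norm by $\|\cdot\|$. Fix $T\geq2$ and let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)'$. By (\ref{rec}), $Y_{t-1}$ is a linear combination of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Thus
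\begin{equation}\label{L}
(Y_0,\dots,Y_{T-1})'=sL\varepsilon
\end{equation}
for a deterministic, strictly lower triangular $T\times T$ matrix $L=L_T$. Put $\bar\eta=s/\bar V$.

\begin{proposition}\label{matrix}
There is a constant $K$ such that $\|L\|\leq K$ for all $T$. Moreover,
\begin{equation}\label{traces}
\tr L=\tr L^2=0,\qquad \frac1T\tr(L'L)\longrightarrow\frac1{\bar\eta^2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Delta=\sup_tV_t<\infty$ and $r=\sqrt{1-s^2/\Delta^2}<1$. By (\ref{var}), $|\phi V_{t-1}+\rho\sigma_\xi|\leq rV_t$ and $s\leq V_t$. Run the recursion (\ref{rec}) with an arbitrary vector $e\in\mathbb R^T$ in place of $\varepsilon$, and call the result $y_1,\dots,y_T$. With $w_t=y_t/V_t$ and $w_0=0$ we get
$$|w_t|\leq r|w_{t-1}|+|e_t|\qquad(1\leq t\leq T).$$
The triangle inequality in $\mathbb R^T$ gives $\|w\|\leq r\|w\|+\|e\|$. Hence
$$s\|Le\|\leq\Delta\|w\|\leq\frac{\Delta}{1-r}\|e\|,$$
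which is the first claim. The matrices $L$ and $L^2$ have zero diagonal. Finally, taking expected squared norms in (\ref{L}) gives $s^2\tr(L'L)=\sum_{t<T}V_t^2$, and $V_t\to\bar V$.
\end{proof}

\section{The infeasible estimator and its limit distribution}\label{sec4}

The OLS estimator and the infeasible estimator of Gobbi and Mulinacci (2017a) are
$$\hat\phi_T=\frac{\sum_{t=2}^TY_tY_{t-1}}{\sum_{t=2}^TY_{t-1}^2},\qquad
\tilde\phi_T=\hat\phi_T-\rho\sigma_\xi\frac{\sum_{t=2}^TY_{t-1}^2/V_{t-1}}{\sum_{t=2}^TY_{t-1}^2}.$$
Their denominator is at least $Y_1^2$, so it is a.s. positive. By (\ref{rec}) and (\ref{L}),
$$\tilde\phi_T-\phi=\frac{s\sum_{t=2}^T\varepsilon_tY_{t-1}}{\sum_{t=2}^TY_{t-1}^2}
=\frac{\varepsilon'L\varepsilon}{\varepsilon'L'L\varepsilon}.$$
For real $h$, the inequality $\tilde\phi_T-\phi\leq h$ is therefore equivalent to $\varepsilon'A\varepsilon\leq0$, where
$$A=\tfrac12(L+L')-hL'L.$$
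Let $\lambda_1,\dots,\lambda_T$ be the eigenvalues of this symmetric matrix. The coordinates $\zeta_1,\dots,\zeta_T$ of $\varepsilon$ in a corresponding orthonormal eigenbasis are again i.i.d. $N(0,1)$, and
\begin{equation}\label{exact}
\mathbb P\big(\tilde\phi_T-\phi\leq h\big)=\mathbb P(R_T\leq0),\qquad R_T=\sum_{j=1}^T\lambda_j\zeta_j^2.
\end{equation}
By Proposition \ref{matrix},
\begin{equation}\label{eig}
\max_j|\lambda_j|\leq K+|h|K^2,\qquad \sum_j\lambda_j=-h\tr(L'L).
\end{equation}

Keeping $h$ fixed, we recover the almost sure limits found by Gobbi and Mulinacci (2017a, Proposition 4.1). We include them for completeness; they are not used in the proof of Theorem \ref{main}.

\begin{proposition}\label{cons}
Almost surely, $\tilde\phi_T\to\phi$ and $\hat\phi_T\to\phi+\rho\sigma_\xi/\bar V$.
\end{proposition}

\begin{proof}
Fix $h\neq0$. For small $u>0$, Markov's inequality and (\ref{eig}) give
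$$\mathbb P\Big(\frac{\tilde\phi_T-\phi}{h}\geq1\Big)\leq\mathbb E\big[e^{uhR_T}\big]
=\prod_j(1-2uh\lambda_j)^{-1/2}\leq\exp\big(-uh^2\tr(L'L)+Cu^2T\big),$$
with $C$ independent of $u$ and $T$. By (\ref{traces}), this bound is summable in $T$ if $u$ is small enough. The Borel--Cantelli lemma gives $\tilde\phi_T\to\phi$.

The difference $\hat\phi_T-\tilde\phi_T$ is the average of the numbers $\rho\sigma_\xi/V_{t-1}\to\rho\sigma_\xi/\bar V$ with weights $Y_{t-1}^2$, so it suffices to show that $\sum_tY_t^2=\infty$ a.s. If this sum is finite, then $Y_t\to0$, and so $\varepsilon_t\to0$ by (\ref{rec}). The last event has probability zero.
\end{proof}

The main theorem follows from (\ref{exact}) by taking $h$ of order $T^{-1/2}$.

\begin{theorem}[Gobbi and Mulinacci, 2017a]\label{main}
For every process as in Definition \ref{def},
$$\sqrt T\big(\tilde\phi_T-\phi\big)\longrightarrow N(0,\bar\eta^2)\quad\text{in distribution},\qquad
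\bar\eta=\frac{\sigma_\xi\sqrt{1-\rho^2}}{\bar V(\rho,\phi)}.$$
\end{theorem}

The original statement writes this same law as $N(0,\bar\eta)$, with the standard deviation as second argument.

\begin{proof}
Fix $x\in\mathbb R$ and take $h=x/\sqrt T$. By (\ref{eig}) and (\ref{traces}), the $\lambda_j$ are bounded uniformly in $j$ and $T$, and
$$\frac1{\sqrt T}\sum_j\lambda_j=-\frac xT\tr(L'L)\longrightarrow-\frac{x}{\bar\eta^2}.$$
Since $\|L\|\leq K$, the matrices $A^2$ and $\frac14(L+L')^2$ differ by $O(T^{-1/2})$ in norm. Any $T\times T$ matrix $B$ satisfies $|\tr B|\leq T\|B\|$, so (\ref{traces}) also gives
$$\frac1T\sum_j\lambda_j^2=\frac{\tr\big[(L+L')^2\big]}{4T}+O(T^{-1/2})
=\frac{\tr(L'L)}{2T}+O(T^{-1/2})\longrightarrow\frac1{2\bar\eta^2}.$$
For real $z\to0$ we have $\mathbb E[e^{iz\zeta_j^2}]=(1-2iz)^{-1/2}=\exp(iz-z^2+O(|z|^3))$. By independence, for each real $u$,
$$\mathbb E\big[e^{iuR_T/\sqrt T}\big]
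=\exp\Big(\frac{iu}{\sqrt T}\sum_j\lambda_j-\frac{u^2}{T}\sum_j\lambda_j^2+O(T^{-1/2})\Big)
\longrightarrow\exp\Big(-\frac{iux}{\bar\eta^2}-\frac{u^2}{2\bar\eta^2}\Big).$$
Pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution (L\'evy's continuity theorem). Hence $R_T/\sqrt T$ has the limit law $N(-x/\bar\eta^2,\,1/\bar\eta^2)$, and (\ref{exact}) yields
\[\mathbb P\big(\sqrt T(\tilde\phi_T-\phi)\leq x\big)=\mathbb P\big(R_T/\sqrt T\leq0\big)\longrightarrow\Phi(x/\bar\eta).\qedhere\]
\end{proof}

\section{Concluding remarks}\label{sec5}

We have proved the theorem of Gobbi and Mulinacci under its original hypotheses, for all $|\phi|<1$, $|\rho|<1$ and $\sigma_\xi>0$. The process enters the argument only through Proposition \ref{matrix}. The bound on $\|L\|$ takes the place of the mixing theory, and the limit of $T^{-1}\tr(L'L)$ identifies the asymptotic variance. The exact formula (\ref{exact}) then reduces both strong consistency and asymptotic normality to a Taylor expansion for independent chi-square variables.

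\end{document}
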